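\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\newcommand{\field}{\mathbb{K}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\set}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\title{Minimal Semiseparable Representations and Terrain-Like Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semiseparable representation on a graph with a prescribed Hamiltonian path applies a block triangular matrix by passing states along the edges. With one state per node, we prove that every matrix has a representation minimizing all state dimensions simultaneously if and only if the graph is terrain-like. On these graphs we construct such a representation in one sweep. For every other graph, deciding which dimensions are attainable is NP-hard once nodes may be refined into paths. On a fixed $4\times9$ mesh, in characteristic zero, it is as hard as solving arbitrary polynomial systems. With one state per edge, we determine all attainable dimensions on graphs without crossing edges, over any infinite field.
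\end{abstract}

\noindent\textbf{Keywords:} Minimal Rank Completion, Semiseparable Representation, Minimal Realization

\noindent\textbf{AMS Subject Classifications:} 15A83, 65F55, 93B20, 68Q17

\section{Introduction}

Let $\G$ be an \emph{ordered graph}, by which we mean a graph on the nodes $1,\ldots,n$ that contains the path $1,2,\ldots,n$. Write $a\to b$ if $a<b$ and the two nodes are adjacent. Let $T$ be a strictly block lower triangular matrix with one block row and one block column for each node. A \emph{$\G$-semiseparable representation} of $T$ is a recurrence
\begin{equation}\label{eq:rep}
 g_i=B_ix_i+\sum_{a\to i}A_{ia}g_a,\qquad y_i=\sum_{a\to i}C_{ia}g_a
\end{equation}
that returns $y=Tx$. Its \emph{profile} is $(r_1,\ldots,r_n)$, where $r_i$ is the length of the state $g_i$. For which graphs does every $T$ have a \emph{least} profile, one that minimizes all the $r_i$ at once?

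Two edges $a\to c$ and $b\to d$ \emph{cross} if $a<b<c<d$. The graph is \emph{terrain-like} \cite{AFKS} if
\begin{equation}\label{eq:X}
 a<b<c<d,\quad a\to c,\quad b\to d\qquad\Longrightarrow\qquad a\to d.
\end{equation}
Examples include complete graphs, visibility graphs of polygonal terrains, and \emph{noncrossing} graphs, in which no two edges cross. Every $2$-connected outerplanar graph, such as a cycle or a $2\times m$ mesh, is noncrossing when numbered around its boundary.

A \emph{refinement} of $\G$ replaces each node by a path of consecutive nodes. Incoming edges are attached to the first node of the path and outgoing edges to the last. Our main theorem shows that \eqref{eq:X} governs both simultaneous minimization and tractability.

\begin{theorem}\label{thm:main}
Let $\G$ be an ordered graph.
\begin{enumerate}[label=(\alph*)]
\item Over any field, every $T$ has a least profile on $\G$ if and only if $\G$ is terrain-like. In that case a representation attaining it can be computed with a number of field operations polynomial in $n$ and the size of $T$.
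\item Fix a field of characteristic zero. Given a refinement of $\G$, a rational matrix $T$ and a profile, deciding whether the profile is attainable takes polynomial time if $\G$ is terrain-like, and is NP-hard otherwise.
\end{enumerate}
\end{theorem}

On two-dimensional meshes, hardness needs no refinement. Number a mesh in \emph{snake order}, with odd rows running left to right and even rows right to left. We also consider \emph{edge representations}. Here every edge has its own state, and each node computes its outgoing states linearly from its input and its incoming states, and its output linearly from its incoming states. The list of state lengths is the \emph{edge profile}.

\begin{theorem}\label{thm:mesh}
Let $\field$ have characteristic zero. On the $4\times9$ mesh in snake order, deciding whether a rational matrix attains a given profile over $\field$ is polynomial-time equivalent to deciding whether a system of rational polynomial equations has a solution in $\field$. The same holds for edge profiles.
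\end{theorem}

Edge profiles involve trade-offs already on a triangle. They can nevertheless be described exactly when there are no crossings.

\begin{theorem}\label{thm:edge}
Over an infinite field, the edge profiles of $T$ on a noncrossing graph are given by the integer solutions of an explicit linear system, in which $T$ enters only through finitely many ranks. For a fixed noncrossing graph and $T$ of size at most $N\times N$, attainability is decided by $O(N^3)$ field operations and an integer program of fixed dimension. If the graph is part of the input, the problem is NP-hard over $\mathbb{Q}$.
\end{theorem}

\paragraph{Related work.}
On a path, \eqref{eq:rep} is the sequentially semiseparable (SSS) representation, whose least profile consists of the ranks of the Hankel blocks \cite{DV,SSS}. Chandrasekaran, Epperly and Govindarajan \cite{CEG} introduced semiseparable representations on general graphs and treated minimality on the cycle. The underlying completion theorem \cite{EGC} says that one choice of the corner block minimizes the ranks of all Hankel blocks. It is the cycle case of Theorem~\ref{thm:main}(a), and our proof does not use it. Govindarajan, Chandrasekaran and Dewilde \cite{GCD} constructed minimal representations with edge states on trees. We know of no minimal realization theorem for these formats on graphs with overlapping cycles. Neighboring problems include minimal tail-biting trellises \cite{KV} and Kalman decompositions of a given networked system \cite{MS}. Our formula for a single state dimension is Woerdeman's formula for triangular completions \cite{W87,W89}.

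Polynomial systems are known to reduce to minimal rank problems \cite{BFS} and to linear network coding \cite{DFZ}, with a pattern or network that grows with the system. In Theorem~\ref{thm:mesh} the graph has $36$ nodes. Its proof borrows the classical encoding of two operators by five subspaces, and the idea of encoding varieties by subrepresentations of quivers \cite{Reineke,Ringel}.

\paragraph{Motivation and potential applications.}
Epperly, Govindarajan and Chandrasekaran \cite{EGC} close by asking whether their theorem extends to the completion problems produced by more complicated graphs, and how far tractable simultaneous minimization reaches. Theorem~\ref{thm:main} answers this for the representations \eqref{eq:rep}. On a terrain-like graph, one representation is optimal for every cost that increases with the state dimensions. A full matrix is handled by treating its two triangular parts separately, since \eqref{eq:X} is unchanged when the order is reversed. Theorem~\ref{thm:mesh} identifies an obstacle to exact minimization on the meshes that motivated \cite{CEG}.

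\paragraph{Outline.}
Section~\ref{sec:tri} recalls the triangular completion problem and derives a lower bound for each state. Section~\ref{sec:main} attains all these bounds on terrain-like graphs. Section~\ref{sec:hard} proves Theorems~\ref{thm:main}(b) and~\ref{thm:mesh}, and Section~\ref{sec:edge} proves Theorem~\ref{thm:edge}. Section~\ref{sec:end} gives a consequence for arbitrary graphs and some open questions.

\paragraph{Notation.}
The field is $\field$, and blocks may be empty. Intervals such as $(i,l]$ consist of integers. The submatrix of $T$ on block rows $\set I$ and block columns $\set J$ is $T(\set I,\set J)$, and $H_k(T)=T((k,n],[1,k])$ is the $k$th Hankel block. For a row vector $\tau$, its restriction to $\set J$ is $\tau(\set J)$, and $\tau^{\le i}$ is obtained by setting the blocks after $i$ to zero. The row vectors supported in block $i$ form the space $\set E_i$.

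The entries of a state are linear functionals of $x$, so they span a space of row vectors. Hence a profile $r$ is attainable exactly when there are subspaces $\set G_i$, with $\dim\set G_i\le r_i$, such that
\begin{equation}\label{eq:spaces}
 \set G_i\subseteq\set A_i:=\set E_i+\sum_{a\to i}\set G_a,
 \qquad \Row T(i,:)\subseteq\sum_{a\to i}\set G_a .
\end{equation}
The vectors in $\set A_i$ are supported in $[1,i]$. No state needs to be longer than the number of columns of $T$, and we call a state of that length \emph{unrestricted}.

\section{The Triangular Minimal Rank Completion Problem}\label{sec:tri}

Let $\tau_1,\ldots,\tau_m$ be row vectors and let $\set J_1\supseteq\cdots\supseteq\set J_m$ be sets of columns. A \emph{completion} is a list of rows $\tau'_t$ with $\tau'_t(\set J_t)=\tau_t(\set J_t)$. Call $t$ a \emph{pivot} if $\tau_t(\set J_t)$ is not in the span of the $\tau_s(\set J_t)$ with $s<t$. The least rank of a completion is the number of pivots \cite{W87,W89}. We need this fact in a form that applies to an arbitrary completion.

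\begin{lemma}[Pivot Lemma]\label{lem:pivot}
In any completion, the pivot rows are linearly independent, and each $\tau'_t$ agrees on $\set J_t$ with a linear combination of pivot rows.
\end{lemma}

\begin{proof}
For $s\le t$, the rows $\tau_s'$ and $\tau_s$ agree on $\set J_t$. So a pivot row is not a combination of earlier rows, which gives independence. Any other row $\tau'_t$ agrees on $\set J_t$ with a combination of earlier rows. By induction, each earlier row $\tau'_s$ agrees on $\set J_s\supseteq\set J_t$ with a combination of pivot rows.
\end{proof}

Each node $i$ gives rise to such a problem. For $l>i$, put
\[
 \alpha(i,l)=\max\{a<i: a\to b\text{ for some }b\in(i,l]\},
 \qquad \set J_{il}=(\alpha(i,l),i],
\]
with $\alpha(i,l)=0$ if there is no such $a$. The sets $\set J_{il}$ shrink as $l$ grows. List the rows of $T((i,n],:)$ from top to bottom, and give those in block $l$ the column set $\set J_{il}$. We call the resulting pivots the \emph{pivots at $i$}. Their number is
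\begin{equation}\label{eq:mu}
 \mu_i=\sum_{l=i+1}^n\Bigl(\rank T\bigl((i,l],\set J_{il}\bigr)-\rank T\bigl((i,l-1],\set J_{il}\bigr)\Bigr).
\end{equation}

\begin{proposition}\label{prop:lower}
On any ordered graph, the minimum of $r_i$ over all representations of $T$ is $\mu_i$.
\end{proposition}

\begin{proof}
Take a representation, and an input $x$ supported in $\set J_{il}$ for which $g_i=0$. Then $g_a=0$ for $a\le\alpha(i,l)$. Every edge $a\to b$ with $b\in(i,l]$ has $a\le\alpha(i,l)$ or $a\ge i$. Induction on $b$ gives $g_b=0$ and $y_b=0$ throughout $(i,l]$. It follows that each row of $T(l,:)$ agrees on $\set J_{il}$ with an element of $\set G_i$. Thus $\set G_i$ contains a completion, and $r_i\ge\mu_i$ by Lemma~\ref{lem:pivot}.

For equality, let $\set G_i$ be spanned by the truncations $\tau^{\le i}$ of the pivot rows, and take $\set G_a=\set A_a$ for $a\ne i$. The outputs at $l\le i$ are then available. For $l>i$, the space $\sum_{a\to l}\set G_a$ contains $\set G_i$ and every $\set E_j$ with $j\le\alpha(i,l)$ or $i<j<l$. By Lemma~\ref{lem:pivot} it contains $\Row T(l,:)$.
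\end{proof}

\section{Solution on Terrain-Like Graphs}\label{sec:main}

The last argument made one state small by letting all the others carry everything. When the other states are small too, the information that can bypass node $i$ on its way to node $l$ is only
\[
 \set B_{il}=\sum\bigl\{\set G_a: a<i,\ a\to b\text{ for some }b\in(i,l]\bigr\}.
\]
Every vector in $\set B_{il}$ vanishes on $\set J_{il}$. Condition \eqref{eq:X} gives a converse for the vectors known at node $i$.

\begin{lemma}[Bypass Lemma]\label{lem:bypass}
Let $\G$ be terrain-like, and suppose $\set G_a\subseteq\set A_a$ for all $a<i$. If $\varphi\in\set A_i$ vanishes on $\set J_{il}$, then $\varphi\in\set B_{il}$.
\end{lemma}

\begin{proof}
Put $\alpha=\alpha(i,l)$, so that $\varphi=\varphi^{\le\alpha}$. If $\alpha=0$ then $\varphi=0$. Otherwise choose an edge $\alpha\to d$ with $i<d\le l$. We show by induction on $c\in(\alpha,i]$ that truncation to $[1,\alpha]$ maps $\set A_c$ into $\set B_{il}$. The case $c=i$ proves the lemma.

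Truncation sends $\set E_c$ to zero. Consider a summand $\set G_a$ with $a\to c$. If $a>\alpha$, the inductive hypothesis applies, since $\set G_a\subseteq\set A_a$. If $a\le\alpha$, truncation fixes $\set G_a$, so it suffices to show that $a\to d$. For $a=\alpha$ this holds by the choice of $d$. For $a<\alpha$ it follows from \eqref{eq:X}, because $a\to c$ and $\alpha\to d$ cross.
\end{proof}

\begin{construction}[Simultaneously minimal representation]\label{cons}
Let $\G$ be terrain-like. For $i=1,\ldots,n$ in turn:
\begin{enumerate}
\item For each $l>i$ and each row $\tau$ of $T(l,:)$, choose any splitting
\[
 \tau^{\le i}=\tau'+\tau'',\qquad \tau'\in\set A_i,\quad\tau''\in\set B_{il}.
\]
\item Let $\set G_i$ be the span of those $\tau'$ for which $\tau$ is a pivot row at $i$.
\end{enumerate}
Read off the matrices in \eqref{eq:rep} by expressing the inclusions \eqref{eq:spaces} in bases.
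\end{construction}

\begin{theorem}\label{thm:cons}
The splittings in Construction~\ref{cons} always exist. For every choice of them, the result is a representation of $T$ with profile $(\mu_1,\ldots,\mu_n)$.
\end{theorem}

\begin{proof}
We prove by induction that stage $i$ can be carried out and that afterwards
\begin{equation}\label{eq:inv}
 \tau^{\le i}\in\set G_i+\set B_{il}\qquad\text{for all $l>i$ and all rows $\tau$ of $T(l,:)$.}
\end{equation}
For $i=1$ the splittings exist because $\set A_1=\set E_1$. For $i>1$, the previous stage gives $\tau^{\le i}\in\set E_i+\set G_{i-1}+\set B_{i-1,l}$. The first two summands lie in $\set A_i$. A node contributing to $\set B_{i-1,l}$ has an edge into $[i,l]$, so it contributes to $\set A_i$ or to $\set B_{il}$. Hence the splittings exist.

Each $\tau''$ vanishes on $\set J_{il}$, so the rows $\tau'$ form a completion. By the pivot lemma, $\dim\set G_i=\mu_i$, and each $\tau'$ agrees on $\set J_{il}$ with some $\gamma\in\set G_i$. Since $\set G_i\subseteq\set A_i$, the bypass lemma gives $\tau'-\gamma\in\set B_{il}$. This proves \eqref{eq:inv}.

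Finally, \eqref{eq:inv} with $l=i+1$ says that
\[
 \Row T(i+1,:)\subseteq\set G_i+\set B_{i,i+1}=\sum_{a\to i+1}\set G_a.
\]
As $T(1,:)=0$, all the inclusions \eqref{eq:spaces} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\G$ is terrain-like, combine Theorem~\ref{thm:cons} with Proposition~\ref{prop:lower}. The construction solves polynomially many linear systems of polynomial size.

Suppose that $a<b<c<d$ violate \eqref{eq:X}. Take scalar blocks, and let the only nonzero entry of $T$ be $T(d,a)=1$. Relaying $x_a$ along $a,a+1,\ldots,b,d$ uses states only in $[a,b]$. Relaying it along $a,c,c+1,\ldots,d$ uses states only in $\{a\}\cup[c,d)$. A least profile would therefore vanish except at $a$. Since $a$ and $d$ are not adjacent, this would force $y_d=0$.
\end{proof}

On the cycle, $\mu_i$ for $1<i<n$ is the least rank of $H_i(T)$ over all values of the corner block $T(n,1)$. In the representation just constructed, the contribution of the long path from $1$ to $n$ is a corner block attaining all these ranks. Inserting an empty node after node $1$ accounts for the first Hankel block as well, and recovers the existence theorem of \cite{EGC}.

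\section{Hardness on the Remaining Graphs}\label{sec:hard}

In this section $\field$ has characteristic zero.

\subsection{Refinements}

We use numerical matching with target sums, which is NP-complete \cite[Problem SP17]{GJ}. The input consists of integers $f_1\le\cdots\le f_q$, $f'_1\le\cdots\le f'_q$ and $h_1,\ldots,h_q$. The question is whether the first two lists can be paired so that the sums form the third. Let
\[
 \set T=\{(i,j,t):f_i+f'_j=h_t\}.
\]
We may assume that $\sum f_i+\sum f'_j=\sum h_t$ and that every $t$ occurs in a triple. In $\Omega=\field^{\set T}$, let $F_i$ be spanned by the unit vectors with first index at most $i$, and $F'_i$ by those with second index at most $i$. Let $\pi:\Omega\to\field^q$ send the unit vector of $(i,j,t)$ to the $t$th unit vector.

\begin{lemma}\label{lem:flags}
A pairing exists if and only if $\ker\pi$ has a complement $S$ such that
\begin{equation}\label{eq:flags}
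 \dim(S\cap F_i)\ge i,\qquad \dim(S\cap F'_i)\ge i\qquad(1\le i\le q).
\end{equation}
\end{lemma}

\begin{proof}
The unit vectors of a pairing span such an $S$. Conversely, let the columns of $M$ be a basis of $S$. Since $\det(\pi M)\ne0$, the Cauchy--Binet formula gives a set $\set M$ of $q$ triples for which $\pi(:,\set M)$ and $M(\set M,:)$ are invertible. The first property says that each $t$ occurs once in $\set M$. The second says that restriction to $\set M$ is injective on $S$. By \eqref{eq:flags}, at least $i$ triples of $\set M$ then have first index at most $i$. So the $i$th smallest $f$-value used by $\set M$ is at most $f_i$, and likewise for $f'$. These values sum to $\sum h_t$, so all the inequalities are equalities. Thus $\set M$ uses exactly the two given lists of values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Crossing edges in a refinement come from crossing edges of $\G$, so refinements of terrain-like graphs are terrain-like. On them, $r$ is attainable exactly when $r_i\ge\mu_i$ for all $i$. This is tested in polynomial time by \eqref{eq:mu}.

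Otherwise, choose a violation $(a,b,c,d)$ of \eqref{eq:X} with $d-a$ minimal, then $b$ minimal, then $c$ maximal. We claim that there is no edge $a'\to c'$ with $a'\in[a,b)$ and $c'\in(c,d]$. If $a'=a$, then $c'\ne d$, and $c$ could be increased. If $a'>a$ and $c'=d$, then $b$ could be decreased. In the remaining case, $a$ and $c'$ are not adjacent by the first case, so $(a,a',c,c')$ is a shorter violation.

Refine $b$ and $c$ into paths $b_0,\ldots,b_q$ and $c_0,\ldots,c_q$. The only input is $(s,w)\in\Omega\oplus\ker\pi$, placed at $a$. For $0\le i\le q$, put
\[
 L_i=F_i\oplus\ker\pi,\qquad L'_i=\{(s+w,w):s\in F'_i,\ w\in\ker\pi\}.
\]
For $i<q$, the outputs at $b_{i+1}$ and $c_{i+1}$ are linear maps with kernels $L_i$ and $L'_i$, respectively. The output at $d$ is $w$. Give the states at $b_i$ and $c_i$ length $|\set T|-i$. Leave the states in $[a,b)\cup(c,d)$ unrestricted, and give all others length zero.

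Suppose this profile is attained, and let $K$ and $K'$ be the kernels of the states at $b_q$ and $c_q$. The state at $b_i$ determines the later states and outputs on its path, so its kernel lies in $K\cap L_i$. Hence $\dim(K\cap L_i)\ge\dim\ker\pi+i$. The case $i=0$ gives $L_0\subseteq K$. Therefore
\[
 K=S\oplus\ker\pi,\qquad K'=\{(s+w,w):s\in S',\ w\in\ker\pi\},
\]
where $\dim(S\cap F_i)\ge i$ and, by the same argument, $\dim(S'\cap F'_i)\ge i$. By the claim, the states at $b_q$ and $c_q$ determine the output at $d$. So $w=0$ on $K\cap K'$, which says that $(S+S')\cap\ker\pi=0$. Both $S$ and $S'$ have dimension at least $q$, the codimension of $\ker\pi$. Thus $S=S'$ is a complement satisfying \eqref{eq:flags}.

Conversely, given such an $S$, define $K$ and $K'$ as above with $S'=S$. Send the whole input to $b_0$ along the path and to $c_0$ along the edge from $a$. Use states with kernels $K\cap L_i$ at $b_i$ and $K'\cap L'_i$ at $c_i$. They fit the prescribed lengths, and each determines the next state and output on its path. Node $d$ receives the two final states and recovers $w$. Lemma~\ref{lem:flags} completes the reduction.
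\end{proof}

\subsection{A fixed mesh}

\begin{lemma}\label{lem:five}
From a system of rational polynomial equations one can compute, in polynomial time, rational matrices $X,R_1,\ldots,R_5$ and an integer $s$ such that the system is solvable in $\field$ if and only if
\begin{equation}\label{eq:five}
 X=\sum_{p=1}^5Y_pR_p\qquad\text{for some $Y_p$ over $\field$ with }\rank Y_p\le s.
\end{equation}
\end{lemma}

\begin{proof}
After adding variables, the system has the form $\ell_e(z)\ell'_e(z)=\ell''_e(z)$ for $1\le e\le m$, with linear forms in $z=(z_0,\ldots,z_\nu)$ and $z_0=1$. Put $k=m+2$ and $W=W_1\oplus\cdots\oplus W_k$, where $W_1=W_2=\field^{\nu+1}$ and the other summands are $\field^2$. Let $D$ act on $W_t$ as multiplication by $t$, and define
\[
 C(z,z',w_1,\ldots,w_m)=\Bigl(0,\ z,\ \bigl(z_0+\ell'_e(z'),\ \ell_e(z)+\ell''_e(z')\bigr)_{e=1}^m\Bigr).
\]
Let $\theta:W\to\field^k$ extract the first coordinate of each summand. Call a subspace $S\subseteq W$ \emph{good} if it is invariant under $D$ and $C$ and $\theta|_S$ is bijective.

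The conditions involving $D$ and $\theta$ say that $S$ is a sum of lines $S_t\subseteq W_t$, each spanned by a vector with first coordinate $1$. Let $z$ be this vector for $S_1$. Invariance under $C$ then says that $S_2=S_1$ and that $S_{e+2}$ contains both $(1,\ell_e(z))$ and $(\ell'_e(z),\ell''_e(z))$. Hence a good subspace exists exactly when the system is solvable.

In $W\oplus W$, let $L_1,\ldots,L_5$ be the two summands and the graphs of $I$, $D$ and $C$. Consider subspaces $\Gamma$ on which $\theta\oplus\theta$ is bijective and for which $\dim(\Gamma\cap L_p)\ge k$ for all $p$. Since $\dim\Gamma=2k$, the first two inequalities force $\Gamma=S\oplus S'$ with both summands of dimension $k$. The third forces $S=S'$, and the last two force invariance. So these $\Gamma$ are exactly the spaces $S\oplus S$ with $S$ good.

Put the coordinates selected by $\theta\oplus\theta$ first. Bijectivity means that $\Gamma=\{(v,Yv)\}$ for some matrix $Y$. If the columns of $\left[\begin{smallmatrix}M_p\\N_p\end{smallmatrix}\right]$ form a basis of $L_p$, the inequalities read
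\[
 \rank(N_p-YM_p)\le s:=\dim W-k.
\]
Take a matrix whose columns form a basis of $\ker[M_1\ \cdots\ M_5]$, split it conformally into block rows $R_1,\ldots,R_5$, and set $X=\sum_pN_pR_p$. The solutions of $\sum_pY_pR_p=X$ are precisely the tuples $Y_p=N_p-YM_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
Label the nodes by row and column. Place the only input $x$ at $(1,1)$, the outputs $R_px$ at $(3,2p-1)$, and the output $Xx$ at the last node $(4,1)$. Leave the states in rows $1$ and $4$ unrestricted. Give $(2,2p-1)$ a state of length $\rank R_p$, give $(3,2p-1)$ one of length $s$, and give all other states length zero. For the edge version, give each edge the length assigned to its tail.

Node $(3,2p-1)$ receives information only from $(2,2p-1)$. The state it receives must therefore span exactly $\Row R_p$. What it passes to row $4$ spans a subspace $S_p\subseteq\Row R_p$ of dimension at most $s$, and every such subspace is possible. The last output can be produced exactly when $\Row X\subseteq\sum_pS_p$. So the profile is attainable exactly when \eqref{eq:five} is solvable.

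For the reverse reduction, cap all lengths at the number of columns of $T$. Take as unknowns the coefficients of the recurrence and the matrices expressing the states in terms of $x$. Attainability becomes a quadratic system of polynomial size.
\end{proof}

\section{Edge Representations on Noncrossing Graphs}\label{sec:edge}

Let $\G$ be noncrossing and $\field$ infinite. A \emph{chord} is an edge $c=(a\to b)$ with $b>a+1$. It \emph{covers} the integers in $[a,b-1]$, and its \emph{corner} is the set of block positions $[b,n]\times[1,a]$. Covered intervals are nested or disjoint. We say that $c'$ \emph{encloses} $c$ if its interval contains that of $c$, allowing $c'=c$. The smallest other chord enclosing $c$, if any, is its \emph{parent}. An edge profile $\rho$ has entries $\rho_c$ for the chords and $\rho_k$ for the edges $k\to k+1$.

We first express attainability as a completion problem with overlapping blocks.

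\begin{lemma}\label{lem:completion}
The edge profile $\rho$ is attainable if and only if there are matrices $Z_c$, supported in the corners of the chords, such that
\begin{equation}\label{eq:completion}
 \rank Z_c\le\rho_c,\qquad
 \rank H_k\Bigl(T-\sum_{c\text{ covers }k}Z_c\Bigr)\le\rho_k\qquad\text{for all $c$ and $k$.}
\end{equation}
\end{lemma}

\begin{proof}
A representation expresses $T$ as a sum over directed paths. The paths through an edge contribute a matrix of rank at most the length of its state. Let $Z_c$ be this matrix for the chord $c$. Every path from $[1,k]$ to $(k,n]$ uses exactly one of the edge $k\to k+1$ and the chords covering $k$. This gives \eqref{eq:completion}.

For the converse, induct on the number of edges, the cases $n\le2$ being clear. If $c=(1\to n)$ is a chord, represent $T-Z_c$ without it and send $Z_c$ along it. Otherwise let $v<n$ be the largest neighbor of $1$. Since there are no crossings, no edge $a\to b$ has $a<v<b$. Form a problem on $[1,v]$ by moving all later outputs to $v$, and a problem on $[v,n]$ by moving all earlier inputs to $v$. Both inherit \eqref{eq:completion}, so both have representations. The first delivers $w=T([v,n],[1,v))x_{[1,v)}$ to $v$. Node $v$ outputs $w_v$, linearly chooses a preimage $\tilde x$ of $w$ under this matrix, and feeds $(\tilde x,x_v)$ to the second representation.
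\end{proof}

Two more lemmas let us parametrize the solutions of \eqref{eq:completion}.

\begin{lemma}\label{lem:border}
Let $P$ be invertible of order $\nu$, and let $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$ have $\nu$ columns. Suppose $U_1=HX$ has $p$ columns and $V_1=H^\top W$ has $q$ columns. Put $E=P_{11}-W^\top HX$, where $P_{11}$ is the leading $q\times p$ block of $P$. Then
\[
 \rank(H-UP^{-1}V^\top)\le\rank H+\nu-p-q+\rank E.
\]
Equality holds if the columns of $U_2$ are independent modulo $\Col H$ and those of $V_2$ are independent modulo $\Col H^\top$.
\end{lemma}

\begin{proof}
A Schur complement, followed by block elimination with $X$ and $W$, gives
\[
 \nu+\rank(H-UP^{-1}V^\top)=\rank\begin{bmatrix}H&U\\V^\top&P\end{bmatrix}
 =\rank\begin{bmatrix}H&0&U_2\\0&E&*\\V_2^\top&*&*\end{bmatrix}.
\]
The last block row and column add at most $2\nu-p-q$ to the rank. Under the independence hypotheses, a left multiple of the first block row is $[0\ 0\ I]$, and similarly for the first block column. So the starred blocks can be cleared. What remains is the direct sum of $E$ and $\left[\begin{smallmatrix}H&U_2\\V_2^\top&0\end{smallmatrix}\right]$, and the latter has rank $\rank H+2\nu-p-q$.
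\end{proof}

\begin{lemma}\label{lem:window}
Suppose each row and each column of a matrix $E$ is \emph{active} on a finite, possibly empty, interval of integers. Let a subscript $k$ denote the submatrix active at $k$. There are vectors $p_t,q_t$ such that, for every $k$, we have $E_k=\sum_t(p_tq_t^\top)_k$ with exactly $\rank E_k$ nonzero summands.
\end{lemma}

\begin{proof}
Pass from the submatrix at $k$ to that at $k+1$ in four steps: delete rows, delete columns, add rows, add columns. Each row and column is present on an interval of the resulting sequence of windows $\omega$. Let $\mathbf C_\omega$ and $\mathbf R_\omega$ be the coordinate spaces on the columns and rows of $\omega$. At a column step, join the two spaces $\mathbf C_\omega$ by inclusion. At a row step, join the two spaces $\mathbf R_\omega$ by restriction. In each case join the unchanged spaces by the identity in the same direction. Then $(E_\omega)$ is a morphism $\mathbf C\to\mathbf R$ of representations of an oriented path.

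By Gabriel's theorem \cite{Gabriel}, its image is a direct sum of interval representations. Each of these is $\field$ on an interval $I_t$, with identity maps there, and zero elsewhere. Accordingly $E_\omega=\sum_tp_{t\omega}q_{t\omega}^\top$, where both factors are morphisms. The $t$th term is nonzero exactly when $\omega\in I_t$, and there are $\rank E_\omega$ such terms.

The entry of $q_{t\omega}$ at a column $u$ is the same for all $\omega\in I_t$ containing $u$. Call it $q_t(u)$, and set $q_t(u)=0$ if there is no such window. Define $p_t(v)$ likewise for rows $v$. Now suppose $u$ and $v$ share a window. The $(v,u)$ entry of $p_{t\omega}q_{t\omega}^\top$ is constant over their shared windows, since this term is a morphism. If one of these windows lies in $I_t$, the constant is $p_t(v)q_t(u)$. Otherwise it is zero. In that case $I_t$ misses the interval of $u$ or that of $v$, because three pairwise intersecting intervals have a common point. So $p_t(v)q_t(u)=0$ as well.
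\end{proof}

We now define the system promised in Theorem~\ref{thm:edge}. Each chord $c=(a\to b)$ has the following \emph{types}.
\begin{itemize}
\item For $a\le\beta\le b$, the \emph{column type} $(c,\beta)$ is active on $[\beta,b-1]$. Its space is
\[
 \{x: x_j=0\text{ for }j>\beta,\quad(Tx)_i=0\text{ for }\beta<i<b\}.
\]
\item For $a-1\le\delta\le b-1$, the \emph{row type} $(c,\delta)$ is active on $[a,\delta]$. Its space is
\[
 \{w: w_i=0\text{ for }i\le\delta,\quad(w^\top T)_j=0\text{ for }a<j\le\delta\}.
\]
\end{itemize}
Let $\set I$ be a set of column types and $\set J$ a set of row types. Let $R(\set I,\set J)$ be the rank of the form $w^\top Tx$, with $x$ in the sum of the spaces of $\set I$ and $w$ in the sum of those of $\set J$. Call $(\set I,\set J)$ \emph{compatible} if every active interval from $\set I$ meets every active interval from $\set J$. Let $\set I_k$ and $\set J_k$ be the types active at $k$.

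The unknowns are a number $\xi_\sigma$ for each column type, a number $\eta_\sigma$ for each row type, and a number $\varepsilon_{\set F,\set F'}$ for each set $\set F$ of column types and set $\set F'$ of row types. Write $\xi(\set I)$ and $\eta(\set J)$ for sums over types, and put
\[
 \varepsilon(\set I,\set J)=\sum_{\set F\cap\set I\ne\emptyset,\ \set F'\cap\set J\ne\emptyset}\varepsilon_{\set F,\set F'},
 \qquad \nu_c=\sum_{c'\text{ encloses }c}\rho_{c'}.
\]

\begin{theorem}\label{thm:system}
The edge profile $\rho$ is attainable if and only if there are nonnegative integers $\xi,\eta,\varepsilon$ satisfying
\begin{gather}
 \sum_\beta\xi_{(c,\beta)}=\sum_\delta\eta_{(c,\delta)}=\rho_c,\label{eq:s1}\\
 \rank H_k(T)+\sum_{c\text{ covers }k}\rho_c-\xi(\set I_k)-\eta(\set J_k)+\varepsilon(\set I_k,\set J_k)\le\rho_k,\label{eq:s2}\\
 \xi(\set I)+\eta(\set J)\le\nu_c+R(\set I,\set J)+\varepsilon(\set I,\set J).\label{eq:s3}
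\end{gather}
Here \eqref{eq:s1} ranges over all chords, \eqref{eq:s2} over $1\le k<n$, and \eqref{eq:s3} over all chords $c$ and all compatible pairs whose types belong to chords enclosing $c$.
\end{theorem}

\begin{proof}
We first interpret \eqref{eq:s3}. Given numbers satisfying \eqref{eq:s1}, create $\xi_\sigma$ column indices $u$ of each column type $\sigma$, and $\eta_\sigma$ row indices $v$ of each row type $\sigma$. Create $\varepsilon_{\set F,\set F'}$ indices $t$ with each label $(\set F,\set F')$. Consider the family of matrices
\begin{equation}\label{eq:family}
 P(v,u)=w_v^\top Tx_u+\sum_tp_t(v)q_t(u)+z_{vu}z'_{vu}.
\end{equation}
The vectors $x_u$ and $w_v$ range over the spaces of their types. For $t$ with label $(\set F,\set F')$, the vectors $q_t$ and $p_t$ are supported on indices with types in $\set F$ and $\set F'$, respectively. The last term, a product of free scalars, is present only when $u$ and $v$ are never active together. Let $P_c$ be the submatrix, of order $\nu_c$, on the indices of chords enclosing $c$. We claim that \eqref{eq:s3} holds exactly when some member of the family has all $P_c$ invertible.

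Rado's theorem \cite{Rado}, in its defect form, says that the largest dimension spanned by one vector from each of the subspaces $S_1,\ldots,S_\nu$ is $\min_I(\nu-|I|+\dim\sum_{u\in I}S_u)$. Now \eqref{eq:family} is a fixed bilinear form $T\oplus I\oplus I$, evaluated on one vector for $u$ and one for $v$, and these vectors range independently over subspaces. Apply Rado's theorem to the columns, and then, for each set $I$ of columns, to the rows. As $\field$ is infinite, one generic choice of the row vectors serves all $I$. So $P_c$ is generically invertible exactly when
\[
 |I|+|J|\le\nu_c+R(\set I,\set J)+\varepsilon(\set I,\set J)+\#\{(u,v)\in I\times J\text{ never active together}\}
\]
for all sets $I,J$ of its columns and rows, where $\set I,\set J$ are their sets of types. If the last count includes a pair $(u,v)$, the inequality follows from the one for $I\setminus\{u\}$. Thus only compatible pairs matter. Enlarging $I$ and $J$ to all indices of the same types leaves the right side unchanged, and including types of multiplicity zero only weakens an inequality. We obtain exactly \eqref{eq:s3}. A generic member of the family serves all $c$ at once, which proves the claim.

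\emph{Sufficiency.} Choose such a member. For an index $u$ of the chord $a\to b$, let $U(:,u)$ be $Tx_u$ with the blocks before $b$ set to zero. For an index $v$ of that chord, let $V(:,v)$ be $T^\top w_v$ with the blocks after $a$ set to zero. Let $U_c$ and $V_c$ consist of the columns of chords enclosing $c$, and put
\[
 D_c=U_cP_c^{-1}V_c^\top,\qquad Z_c=D_c-D_{\mathrm{parent}(c)},
\]
omitting the last term if there is no parent. Then $Z_c$ is supported in the corner of $c$. It has rank at most $\rho_c$ by the block inversion formula, since $P_c$ borders the invertible matrix $P_{\mathrm{parent}(c)}$ with $\rho_c$ rows and columns.

If no chord covers $k$, then \eqref{eq:s2} is the required bound. Otherwise let $c$ be the innermost chord covering $k$. The sum in \eqref{eq:completion} telescopes to $D_c$. For $u$ active at $k$, the vector $x_u$ is supported in $[1,k]$, and $U(:,u)$ agrees with $Tx_u$ on $(k,n]$. The transposed statement holds for active $v$. Lemma~\ref{lem:border} therefore applies to $H_k(T-D_c)$, with $U_1,V_1$ the active columns and $E=\sum_t(p_tq_t^\top)_k$. Since $\rank E\le\varepsilon(\set I_k,\set J_k)$, condition \eqref{eq:s2} gives \eqref{eq:completion}.

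\emph{Necessity.} Take a solution of \eqref{eq:completion}. Factor each $Z_c$ with inner dimension $\rho_c$, and concatenate the factors into $U^0$ and $V^0$. Let $\Lambda_c$ be the coordinate space of the columns of chords enclosing $c$. The subspaces
\[
 \Phi_k=\{\lambda:(U^0\lambda)_{(k,n]}\in\Col H_k(T)\}
\]
increase with $k$. Working from the outer chords inward, extend the chosen basis of $\Lambda_{\mathrm{parent}(c)}$ by $\rho_c$ vectors to a basis of $\Lambda_c$ that contains a basis of every $\Phi_k\cap\Lambda_c$. To do so, choose a basis adapted to the image of this flag in the quotient, and lift each vector to the first possible member of the flag. Let the chosen vectors be the columns of $Q$, and define $Q'$ in the same way from $V^0$ and the row spaces of the $H_k(T)$. Put
\[
 U=U^0Q,\qquad V=V^0Q',\qquad P=Q'^\top Q.
\]
The columns of $Q$ and $Q'$ for chords enclosing $c$ are bases of $\Lambda_c$. Hence $P_c$ is invertible, and $U_cP_c^{-1}V_c^\top$ is the sum of the $Z_{c'}$ over those chords.

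A column $U(:,u)$ of the chord $c=(a\to b)$ is still supported in $[b,n]$. Give it type $(c,\beta)$, where $\beta$ is the first $k\in[a,b-1]$ with $Q(:,u)\in\Phi_k$. Choose $x_u$ supported in $[1,\beta]$ such that $Tx_u$ agrees with $U(:,u)$ on $(\beta,n]$. Then $x_u$ lies in the space of its type. If there is no such $k$, take $\beta=b$ and $x_u=0$. Define the row types and the $w_v$ symmetrically. Counting types gives $\xi,\eta$ satisfying \eqref{eq:s1}.

Apply Lemma~\ref{lem:window} to $E(v,u)=P(v,u)-w_v^\top Tx_u$. Label each term $t$ by the sets of types in the supports of $q_t$ and $p_t$, and let $\varepsilon$ count the labels. Then $P$ belongs to the family \eqref{eq:family}, so \eqref{eq:s3} holds. Also $\rank E_k=\varepsilon(\set I_k,\set J_k)$. By the choice of bases, the inactive columns of the chords covering $k$ satisfy the independence hypotheses of Lemma~\ref{lem:border}. Its equality case turns \eqref{eq:completion} into \eqref{eq:s2}.
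\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
For a fixed graph, Theorem~\ref{thm:system} has a bounded number of unknowns and constraints. Its constants are found by a bounded number of Gaussian eliminations. The resulting integer program is solvable in time polynomial in the bit length of its data \cite{Lenstra}.

For hardness, use the notation of Lemma~\ref{lem:flags} and take $n=2q+2$. Node $1$ has input $s\in\Omega$, and node $q+2$ has input $w\in\ker\pi$. For $1\le i\le q$, node $i+1$ outputs the coordinates of $s$ with first index $i$, and node $n+1-i$ outputs the coordinates of $s+w$ with second index $i$. The chords are $1\to n+1-i$, each with a state of length one. Set $\rho_{i+1}=|\set T|-i$ and $\rho_{q+2}=|\set T|-q$, and leave the other path edges unrestricted.

By Lemma~\ref{lem:completion}, we seek a map $D=\sum_iZ_i$ on $\Omega$, with $\rank Z_i\le1$ and $\Col Z_i\subseteq F'_i$, such that
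\[
 \dim(F_i\cap\ker(I-D))\ge i\quad(1\le i\le q),\qquad \pi D=\pi.
\]
As $\rank D\le q$, the last equation says that $D$ is the projection along $\ker\pi$ onto a complement $S$. Such a projection has the required form exactly when $S$ has a basis whose $i$th vector lies in $F'_i$. So the conditions are those of Lemma~\ref{lem:flags}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

On any ordered graph, the trade-offs between node states can be removed by adding edges.

\begin{corollary}
Every ordered graph $\G$ has a smallest terrain-like supergraph on the same nodes. For every $T$, the least profile on this supergraph consists of the minima that the $r_i$ attain separately on $\G$.
\end{corollary}

\begin{proof}
Repeatedly add the edge $a\to d$ demanded by a violation of \eqref{eq:X}. Each added edge belongs to every terrain-like supergraph. It changes no $\alpha(i,l)$: if $a<i<d\le l$, then $\alpha(i,l)\ge a$ already, through $a\to c$ when $i\le b$ and through $b\to d$ when $i>b$. Now apply Proposition~\ref{prop:lower} and Theorem~\ref{thm:cons}.
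\end{proof}

The added edges cost arithmetic in \eqref{eq:rep}, so this is most useful when the supergraph stays sparse.

The three theorems also differ in their dependence on the field. Node profiles on terrain-like graphs, and edge profiles on noncrossing graphs over infinite fields, are determined by ranks and are unchanged by field extension. On the $4\times9$ mesh, the equation $z^2=-1$ yields a rational matrix and a profile that is attainable over $\mathbb{C}$ but not over $\mathbb{R}$.

All our results concern exact ranks and a prescribed ordering, and we make no claim about numerical stability. The hardness results concern prescribed profiles and do not classify the complexity of minimizing only the sum of the state dimensions. It also remains to determine which individual graphs outside the terrain-like class are tractable when refinement is not allowed.

\end{document}
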